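# A Counting Proof of the Generalization Error Bound for Support Vector Machines Based on CVaR Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeda bounded the test error of a linear classifier in terms of the conditional value-at-risk (β-CVaR) of its negative training margins, and showed that β-SVC, and hence ν-SVC, minimizes the bound. That proof quotes a margin bound which rests on symmetrization, Hoeffding's inequality and entropy numbers of operators.

We give a short proof from first principles. It consists of the perceptron argument and two estimates of one probability: that of misclassifying several new points in a row. No concentration inequality is invoked. The bound is obtained for all hyperplanes and all admissible β at once, and its unspecified constant can be taken to be 1. The same argument covers the nonconvex case and regression.

**Keywords:** support vector machines, conditional value-at-risk, margin bound, perceptron, exchangeability

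## 1 Introduction

A support vector classifier is built from training data

$$\xi_i=(\boldsymbol v_i,y_i),\qquad i\in M:=\{1,\dots,m\},$$

drawn independently from an unknown distribution $P$. The labels are $y_i=\pm1$. The feature vectors lie in a real separable Hilbert space, such as $\mathbb R^r$ or the feature space of a kernel, and satisfy $\|\boldsymbol v\|\le B_R$. A pair $(\boldsymbol w,b)$ gives the decision function $h=\mathrm{sign}(\langle\boldsymbol w,\boldsymbol v\rangle+b)$, whose test error is $R[h]=P\{h(\boldsymbol v)\ne y\}$.

Gotoh and Takeda [4] proposed to choose $(\boldsymbol w,b)$ by minimizing β-CVaR, written $\phi_\beta(\boldsymbol w,b)$. This is the mean of the largest $(1-\beta)$-fraction of the negative training margins. Takeda [17] named the kernelized method β-SVC. In its convex case it coincides with ν-SVC of Schölkopf et al. [16] for $\nu=1-\beta$; see also [18]. The main result of [17] (Proposition 3.2 and Theorem 3.3 there) states that, with probability at least $1-\delta$, hyperplanes with $\|\boldsymbol w\|=1$ and $\phi_\beta(\boldsymbol w,b)<0$ satisfy

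$$R[h]\le(1-\beta)+\sqrt{\frac2m\left(\frac{4c^2(1+B_R^2)^2}{\phi_\beta(\boldsymbol w,b)^2}\log_2(2m)-1+\log\frac2\delta\right)}\tag{1}$$

for a constant $c$, and that convex β-SVC minimizes the right-hand side.

The difficulty of (1) lies in a uniform margin bound, which [17] takes from [1, 16, 19]. Table 1 lists the known routes to such a bound. Each needs an exponential tail or moment inequality together with further tools. Portier's recent elementary proof of Vapnik–Chervonenkis inequalities [14] also uses random swaps and a sub-Gaussian estimate. Viewing the perceptron as a compression scheme gives a very short argument [12], but it bounds the error of the perceptron's own output, and not that of an arbitrary hyperplane.

**Table 1: Tools used to prove a uniform margin bound**

| route | probabilistic part | geometric part |
|---|---|---|
| covering numbers [1, 19, 20] | symmetrization lemma, random swaps, Hoeffding's inequality | sup-norm cover |
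| Rademacher averages [2, 8] | McDiarmid's inequality, symmetrization, contraction principle | ramp loss, norm of a random sum |
| PAC-Bayes [9, 11] | exponential moment bound, change of measure | Gaussian relative entropy and tails |
| random discretization [5, 10] | Bernstein's inequality | random projection and rounding |
| this paper | chance that a random subset lies in a given set | perceptron |

Our purpose is to prove (1) by the following observation. Suppose that a hyperplane with $j$ margin errors has test error at least $(j+n)/m$. It then misclassifies all of $n$ new points with probability at least $((j+n)/m)^n$. On the other hand, the new points form a random subset of the $m+n$ pooled points, so they fall in a given set of size $j+n$ with probability at most $((j+n)/(m+n))^n$. In the ratio of these two numbers $j$ cancels, and for $n\le m$ we are left with

$$(1+n/m)^{-n}\le2^{-n^2/m}.$$

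This is already the tail that (1) requires. The perceptron shows that only a few sets need to be considered.

Both ingredients have precedents. The perceptron estimate is Novikoff's [13]. Zhang [20] used it to bound covering numbers, and running it on differences of points is familiar from pairwise ranking. The closest work on the probabilistic side is that of Hanneke and Kontorovich [6]. They use an extra sample in which every point is misclassified, together with an entropy count, to obtain a bound of optimal order for the homogeneous hard margin SVM. Moments of an error probability were computed by exchangeability earlier in scenario optimization [3], and a related comparison proves Chernoff's bound in [7]. What we add is the cancellation above. It lets this device handle margin errors, uniformly over hyperplanes, with coefficient exactly 1 on $1-\beta$.

Section 2 recalls β-SVC. Section 3 proves (1) with $c=1$ and then treats the nonconvex case. Section 4 applies the same argument to regression. Throughout, $0<\delta<1$ and $\log$ is the natural logarithm.

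## 2 β-SVC and CVaR of the Margin Distribution

Let $\beta\in(0,1)$ and $f_i=-y_i(\langle\boldsymbol w,\boldsymbol v_i\rangle+b)$. The value-at-risk (β-VaR) and β-CVaR [15] of these costs are

$$\alpha_\beta=\min\{\alpha:|\{i:f_i\le\alpha\}|\ge\beta m\},\qquad
\phi_\beta=\alpha_\beta+\frac1{(1-\beta)m}\sum_{i\in M}[f_i-\alpha_\beta]^+,\tag{2}$$

where $[x]^+=\max\{x,0\}$. Thus $\phi_\beta$ is the mean of the β-tail distribution, which puts mass $1/((1-\beta)m)$ on each $f_i>\alpha_\beta$ and the remaining mass on $\alpha_\beta$. The definitions give

$$|\{i:f_i>\phi_\beta\}|\le|\{i:f_i>\alpha_\beta\}|\le(1-\beta)m,\qquad|\{i:f_i<\alpha_\beta\}|\le\beta m.\tag{3}$$

With its slack variables eliminated, β-SVC is the problem

$$\min_{\boldsymbol w,b,\alpha}\ \alpha+\frac1{(1-\beta)m}\sum_{i\in M}[f_i-\alpha]^+\quad\text{subject to}\quad\|\boldsymbol w\|=1.\tag{4}$$

The right derivative of the objective in $\alpha$ is $1-|\{i:f_i>\alpha\}|/((1-\beta)m)$, which is nonnegative exactly when $\alpha\ge\alpha_\beta$. So the minimum over $\alpha$ is $\phi_\beta(\boldsymbol w,b)$.

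As in [17], the parameter satisfies $\beta\ge\beta_{min}:=1-2\min\{m_+,m_-\}/m$, where $m_\pm$ are the sizes of the two classes. The weights $q_i=1/(2m_{y_i})$ are then at most $1/((1-\beta)m)$. Since $\sum q_i=1$ and $\sum q_iy_i=0$, we have

$$\phi_\beta\ \ge\ \alpha_\beta+\sum_{i\in M}q_i(f_i-\alpha_\beta)\ =\ -\sum_{i\in M}q_iy_i\langle\boldsymbol w,\boldsymbol v_i\rangle\ \ge\ -B_R\|\boldsymbol w\|.\tag{5}$$

The *convex case*, written $\beta\in[\beta_{min},\bar\beta)$, is the range in which the optimal value of (4) is negative. *Convex β-SVC* is Problem (4) in this range, with the constraint relaxed to $\|\boldsymbol w\|\le1$.

## 3 Generalization Error Bound by Counting

### 3.1 Margin Errors Controlling Test Error

For a hyperplane and a margin $\gamma>0$, define the region of errors and the region of margin errors by

$$E=\{(\boldsymbol v,y):y(\langle\boldsymbol w,\boldsymbol v\rangle+b)\le0\},\qquad F=\{(\boldsymbol v,y):y(\langle\boldsymbol w,\boldsymbol v\rangle+b)<\gamma\}.\tag{6}$$

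Let $k\ge0$ be an integer. We call a family of pairs of sets $(E,F)$ *$k$-simple* if, for any $N\ge2$ data points $\xi_1,\dots,\xi_N$, there is a list of at most $N^{2k+2}$ index sets such that every pair in the family satisfies

$$\{i:\xi_i\in E\}\subseteq I\subseteq\{i:\xi_i\in F\}\quad\text{for some listed set }I.\tag{7}$$

**Proposition 3.1** *The pairs (6) with $\|\boldsymbol w\|=1$, $b\in\mathbb R$ and $\lfloor4B_R^2/\gamma^2\rfloor=k$ form a $k$-simple family.*

**Proof:** Put $\boldsymbol a_i=y_i\boldsymbol v_i$. We first find a vector $\boldsymbol u$ such that, for all $i$ and $l$,

$$\langle\boldsymbol w,\boldsymbol a_l-\boldsymbol a_i\rangle\ge\gamma\quad\Longrightarrow\quad\langle\boldsymbol u,\boldsymbol a_l-\boldsymbol a_i\rangle>0.\tag{8}$$

Start from $\boldsymbol u=\boldsymbol 0$, and while some $i,l$ violate (8), add $\boldsymbol a_l-\boldsymbol a_i$ to $\boldsymbol u$. Each step raises $\langle\boldsymbol w,\boldsymbol u\rangle$ by at least $\gamma$ and $\|\boldsymbol u\|^2$ by at most $4B_R^2$. After $s$ steps we have $s\gamma\le\|\boldsymbol u\|\le2B_R\sqrt s$, so the process stops within $k$ steps. Padding with $\boldsymbol a_1-\boldsymbol a_1$, we see that $\boldsymbol u$ is one of at most $N^{2k}$ sums of $k$ differences.

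Let $I$ be the set of those $i$ for which $\langle\boldsymbol u,\boldsymbol a_i\rangle<\langle\boldsymbol u,\boldsymbol a_l\rangle$ whenever $\xi_l\notin F$ and $y_l=y_i$. Taking $l=i$ shows the second inclusion in (7). If $\xi_i\in E$, $\xi_l\notin F$ and $y_l=y_i$, then $b$ cancels from the difference of the two margins, and $\langle\boldsymbol w,\boldsymbol a_l-\boldsymbol a_i\rangle\ge\gamma$. So (8) gives the first inclusion.

Within each class, $I$ is cut out by a threshold on $\langle\boldsymbol u,\boldsymbol a_i\rangle$. If the classes have sizes $N_\pm$, each $\boldsymbol u$ therefore leads to at most $(N_++1)(N_-+1)\le N^2$ sets. ∎

The next proposition contains all the probability that we need. In our applications its events are projections of Borel sets, so they are measurable for the completed product measure.

**Proposition 3.2** *For $k=0,1,\dots$, let $\mathcal A_k$ be a $k$-simple family, and put $L_k=(2k+4)\log_2(2m)+\log_2(1/\delta)$. With probability at least $1-\delta$, for all $k$ and all $(E,F)\in\mathcal A_k$,*

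$$P(E)\le\frac{|\{i\in M:\xi_i\in F\}|}m+\sqrt{\frac{L_k}m}.\tag{9}$$

**Proof:** Fix integers $j,k\ge0$ and $n\ge1$, and a number $p>0$. Let $A$ be the event that some $(E,F)\in\mathcal A_k$ has $j$ training points in $F$ and $P(E)\ge p$. Draw $n$ new points from $P$, and put $N=m+n$. Let $A'$ be the event that some $(E,F)\in\mathcal A_k$ has $j$ training points in $F$ and all the new points in $E$. We claim that

$$p^n\Pr(A)\ \le\ \Pr(A')\ \le\ N^{2k+2}\left(\frac{j+n}N\right)^n.\tag{10}$$

For the left inequality, fix a training set in $A$ and a pair witnessing this. The new points all fall in its $E$ with probability at least $p^n$.

For the right inequality, draw all $N$ points first, which fixes the list. Then choose uniformly at random the set $T$ of $n$ indices that count as new. If $A'$ occurs, (7) gives a listed set $I\supseteq T$ with $|I|\le j+n$. A given set $I$ contains $T$ with probability $\binom{|I|}n/\binom Nn\le(|I|/N)^n$. Summing over the listed sets of size at most $j+n$ proves (10).

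Inequality (9) can fail only for a pair with $j<m$ training points in $F$ and with $L_k<m$. This leaves at most $m^2$ choices of $(j,k)$. For each of them take $n=\lfloor\sqrt{mL_k}\rfloor$ and $p=(j+n)/m$, so that failure implies $A$. Here $1\le n\le m$ and $n^2\ge(\sqrt{mL_k}-1)^2\ge mL_k-2m$. Since $1+x\ge2^x$ on $[0,1]$, (10) yields

$$\Pr(A)\le(2m)^{2k+2}\left(1+\frac nm\right)^{-n}\le(2m)^{2k+2}\,2^{-n^2/m}\le(2m)^{2k+2}\,2^{2-L_k}=\frac\delta{m^2}.$$

Summing over $(j,k)$ completes the proof. ∎

### 3.2 The Convex Case $\beta\in[\beta_{min},\bar\beta)$

It remains to write (9) in the form (1). Define

$$G(Q)=\sqrt{\frac2m\left(4Q\log_2(2m)-1+\log\frac2\delta\right)}.$$

Because $\log_2(2m)\ge1$ and $\log_2(1/\delta)\le2\log(2/\delta)$, we have

$$\sqrt{L_k/m}\le G(Q)\quad\text{whenever}\quad k+3\le4Q.\tag{11}$$

This applies to $k=\lfloor4B_R^2/\gamma^2\rfloor$ and $Q=(1+B_R^2)^2/\gamma^2$ whenever $0<\gamma\le2B_R$, since then $4Q\ge16B_R^2/\gamma^2\ge k+3$.

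**Theorem 3.3** *With probability at least $1-\delta$, inequality (1) holds with $c=1$, simultaneously for all $\beta\in(0,1)$ with $\beta\ge\beta_{min}$ and all $(\boldsymbol w,b)$ with $\|\boldsymbol w\|=1$ and $\phi_\beta(\boldsymbol w,b)<0$. For $\beta\in[\beta_{min},\bar\beta)$, every optimal solution of convex β-SVC is such a pair, and it minimizes the right-hand side of (1) among them.*

**Proof:** Suppose that (9) holds for the families of Proposition 3.1, and take $\gamma=-\phi_\beta(\boldsymbol w,b)$ in (6). Then $R[h]\le P(E)$. By (3), at most $(1-\beta)m$ training points lie in $F$. By (5), $\gamma\le B_R$. Hence (9) and (11) give (1) with $c=1$.

An optimal solution of convex β-SVC has a negative objective value, so $\boldsymbol w\ne\boldsymbol 0$ by (5). If $\|\boldsymbol w\|<1$, dividing $(\boldsymbol w,b,\alpha)$ by $\|\boldsymbol w\|$ would lower that value. Thus $\|\boldsymbol w\|=1$, and the solution minimizes $\phi_\beta$ under this constraint. Finally, the right-hand side of (1) is increasing in $\phi_\beta$ on $\phi_\beta<0$. ∎

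The proof in [17] restricts attention to $|b|\le B_R$. No such restriction is needed here, because $b$ cancels in Proposition 3.1 and in (5).

### 3.3 The Nonconvex Case $\beta\in[\bar\beta,1)$

The bounds of [17] in terms of β-VaR hold on the same event. Let $\|\boldsymbol w\|=1$ and $\alpha_\beta\ne0$, and put $\gamma=|\alpha_\beta|$ and $k=\lfloor4B_R^2/\gamma^2\rfloor$. If $\alpha_\beta<0$, then (3) and (9) give

$$R[h]\le(1-\beta)+\sqrt{L_k/m}.$$

If $\alpha_\beta>0$, apply (9) to $(-\boldsymbol w,-b)$. Its region $E$ contains every point that $h$ classifies correctly. By (3), its region $F$ contains at most $\beta m$ training points. Therefore

$$R[h]\ge(1-\beta)-\sqrt{L_k/m}.$$

When $|b|\le B_R$, as in [17], we have $\gamma\le2B_R$. By (11), the square root in both bounds may then be replaced with $G((1+B_R^2)^2/\alpha_\beta^2)$, which is the form stated there.

## 4 Generalization Error Bound for a Regression Problem

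Now let the responses be real, with $|y|\le y_{max}$. Write $r(\xi)=y-\langle\boldsymbol w,\boldsymbol v\rangle-b$ for the residual, and define $\phi_\beta$ by (2) with $f_i=|r(\xi_i)|$. The method β-SVR of [17] minimizes $\phi_\beta(\boldsymbol w,b)$ subject to $\|\boldsymbol w\|=C$. The following statement is Proposition 4.5 and Theorem 4.6 of [17], again with $c=1$.

**Theorem 4.1** *Let $C>0$. With probability at least $1-\delta$, for all $\beta\in(0,1)$, all $(\boldsymbol w,b)$ with $\|\boldsymbol w\|=C$ and all $\theta>\phi_\beta(\boldsymbol w,b)$,*

$$P\{|r(\xi)|>\theta\}\le(1-\beta)+G(Q),$$

*where*

$$Q=\frac{\{B_R^2+(y_{max}+\theta)^2+1\}\{C^2+(y_{max}+CB_R)^2+1\}}{(\theta-\phi_\beta(\boldsymbol w,b))^2}.$$

*For fixed $\beta$ and $\theta$, an optimal solution of β-SVR minimizes this bound.*

**Proof:** Let $\mathcal A_k$ consist of the pairs $E=\{|r|>\theta\}$, $F=\{|r|>t\}$ with $\|\boldsymbol w\|=C$, $0\le t<\theta$ and

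$$\left\lfloor\frac{4(B_R^2+y_{max}^2)(C^2+1)}{(\theta-t)^2}\right\rfloor=k.$$

Run the process of Proposition 3.1 on the vectors $\boldsymbol a_i=(\boldsymbol v_i,y_i)$, with the unit vector $(-\boldsymbol w,1)/\sqrt{C^2+1}$ and the gap $(\theta-t)/\sqrt{C^2+1}$. It returns a sum $\boldsymbol u$ of $k$ differences such that $\langle\boldsymbol u,\boldsymbol a_l\rangle>\langle\boldsymbol u,\boldsymbol a_i\rangle$ whenever $r(\xi_l)-r(\xi_i)\ge\theta-t$.

Let $J$ be the smallest interval, possibly empty, containing $\langle\boldsymbol u,\boldsymbol a_l\rangle$ for all $\xi_l\notin F$. Then $I=\{i:\langle\boldsymbol u,\boldsymbol a_i\rangle\notin J\}$ satisfies (7). For each $\boldsymbol u$ there are at most $1+N(N+1)/2\le N^2$ such intervals, so $\mathcal A_k$ is $k$-simple.

Apply (9) with $t=\phi_\beta$, and use (3). The numerator of $Q$ is at least $(B_R^2+y_{max}^2)(C^2+1)+\theta^2$, and its denominator is at most $\theta^2$. Hence $4Q\ge k+4$, and (11) gives the bound. The last assertion holds because $Q$ is increasing in $\phi_\beta$ on $\phi_\beta<\theta$. ∎

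## 5 Concluding Remarks

We have derived the generalization error bounds of [17] from the perceptron argument and the two-sided estimate (10), without relying on any quoted theorem of learning theory.

A different choice of $n$ and $p$ in (10) gives a better bound when margin errors are few. Put

$$\Lambda=L_k\log2,\qquad n=\left\lceil\Lambda+\sqrt{j\Lambda}\right\rceil,\qquad p=e^{\Lambda/n}\,\frac{j+n}m.$$

The event $A$ is empty unless $p\le1$, which forces $n\le m$ and $j,k<m$. In that case (10) gives $\Pr(A)\le(2m)^{2k+2}e^{-\Lambda}\le\delta/m^2$. We have $\Lambda\ge1$, and $e^x\le1+2x$ on $[0,1]$, so $mp\le j+3\sqrt{j\Lambda}+4\Lambda$. Therefore, with probability at least $1-\delta$, for every $\gamma>0$, every hyperplane with $\|\boldsymbol w\|=1$ and $j$ training margins below $\gamma$ satisfies

$$R[h]\le\frac{j+3\sqrt{j\Lambda}+4\Lambda}m,\qquad\text{where}\quad\Lambda\le\left(\frac{8B_R^2}{\gamma^2}+4\right)\log(2m)+\log\frac1\delta.$$

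This is the first-order margin bound of Grønlund, Kamma and Larsen [5], with explicit constants. Like (1), it contains a factor $\log m$. Our argument does not recover the sharper logarithmic dependence of [2, 6, 10].
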